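# How large must the coefficients be in hyperplane branching for branch-and-price?

Claude

*Autonomous unpublished manuscript*

**Subject Category**

Integer Programming, Theory: Branch-and-Price, Lower Bounds. Production/Scheduling: Cutting Stock.

## Abstract

Vanderbeck (2000) showed that any fractional solution of a Dantzig-Wolfe master can be cut off by branching on the total weight of the columns on one side of a hyperplane. We determine, within a logarithmic factor, how large the coefficients of the hyperplanes must be for branch-and-price to prove optimality. We construct cutting stock instances with at most $n$ widths on which no tree, of any size, closes the integrality gap unless it uses coefficients of order $n/\log n$. The instances have very large widths and demands. Conversely, for identical bounded subsystems in $n$ integer variables, coefficients of absolute value at most $n$ always suffice: in polynomial time, one finds either such a hyperplane on which to branch or an integer solution of the same cost as the fractional one. Both results extend to sets defined by several inequalities. With coefficients in $\{0,\pm1\}$, the number of inequalities per branching set that is necessary and sufficient in the worst case is $\log_3 n+O(\log\log n)$.

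## Introduction

Let $Q\subseteq\mathbb N^n$ be the set of integer points of a polytope. The discretization of an integer program with identical subsystems $Q$ leads to a master of the form

$$
[M]\qquad \min\Big\{\sum_{q\in Q}(c_0+cq)\lambda_q:\ \sum_{q\in Q}Aq\,\lambda_q\ge b,\ \ K^-\le\sum_{q\in Q}\lambda_q\le K^+,\ \ \lambda\in\mathbb N^{Q}\Big\}.
$$

The standard example is the cutting stock problem, with widths $w_1,\dots,w_n$, roll width $W$ and demand vector $d$. Its columns are the patterns $Q=\{q\in\mathbb N^n:wq\le W\}$, and its master is

$$
[M^{cs}]\qquad \min\Big\{\sum_{q\in Q}\lambda_q:\ \sum_{q\in Q}q\,\lambda_q\ge d,\ \ \lambda\in\mathbb N^{Q}\Big\},
$$

where the total demand can serve as $K^+$.

In the framework of Vanderbeck (2000), branching consists in selecting a set $\hat Q\subseteq Q$ and an integer $k$, and imposing

$$
\sum_{q\in\hat Q}\lambda_q\le k\qquad\text{or}\qquad\sum_{q\in\hat Q}\lambda_q\ge k+1. \tag{1}
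$$

The description of $\hat Q$ enters the pricing subproblem, so it should be simple. Vanderbeck gives two general guarantees. By his Proposition 2, one inequality $\gamma q\ge\gamma_0$ is enough to define a set of fractional weight, but no bound on the integer vector $\gamma$ is given. By his Proposition 3, one can instead use $\lfloor\log f\rfloor+1$ bounds on single components, where $f$ is the sum of the fractional parts of $\lambda$. He leaves the choice of the hyperplane open and observes that a restricted class of hyperplanes may lose the guarantee.

Two bounds on $\gamma$ follow from standard arguments. If $F$ is the set of fractional columns, random coefficients in $\{0,\dots,|F|\}$ distinguish a given column of $F$ from the others with positive probability. If the components of the columns are at most $U$, the isolation lemma of Klivans and Spielman (2001) gives coefficients $O(nU)$. However, $|F|$ can grow as branching constraints accumulate, and $U$ is not bounded in terms of $n$. We know of no earlier bound in terms of $n$ alone, and of no lower bound. In particular, it was conceivable that coefficients $0,\pm1$ suffice to solve every cutting stock instance.

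Other work addresses neighbouring questions. The schemes of Vanderbeck and Wolsey (1996) and Vanderbeck (2011) guarantee integrality by combining component bounds. Dadush and Tiwari (2020) and Basu et al. (2022) study the coefficients and the sparsity of disjunctions on the variables of an integer program. The disjunction (1) always has 0-1 coefficients, and our question concerns the description of its support. Cutting stock instances whose optimum exceeds the rounded-up LP bound go back to Marcotte (1986), and unbounded gaps have recently been announced (OpenAI, 2026). We need a further property, namely a gap that survives all permitted branchings simultaneously.

We consider sets $\hat Q$ defined by $r$ inequalities with integer coefficients of absolute value at most $C$. Up to logarithmic factors, their power depends only on

$$s=(2C+1)^r.$$

Section 1 gives the definitions. In Section 2, we construct a cutting stock instance with $O(r^2s\log s)$ widths on which these sets cannot raise the LP bound at all, although the integer optimum is larger. In Section 3, we show that they solve every master $M$ once $s>2n$, provided that a rounding step is used, and we give a polynomial separation algorithm. Section 4 discusses the scope of the results.

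## 1 Branching Sets with Bounded Coefficients

Fix integers $r,C\ge1$. An integer matrix $\Gamma$ is *admissible* if it has $r$ rows and entries in $[-C,C]$. Each of its columns can thus be chosen in $s$ ways. An *$(r,C)$-set* is a set $\{q\in Q:\Gamma q\ge\tau\}$ with $\Gamma$ admissible and $\tau\in\mathbb Z^r$ arbitrary. The sets $\{q\in Q:\Gamma q=\tau\}$ are the *fibres* of $\Gamma$. The *weight* of a set is the sum of $\lambda_q$ over its elements.

Every $(r,C)$-set is a disjoint union of fibres. Conversely, suppose that $\Gamma$ has a fibre of fractional weight, and take $\tau$ componentwise maximal among such fibres. Then $\{q:\Gamma q\ge\tau\}$ has fractional weight. Hence all $(r,C)$-sets have integer weight if and only if all fibres of admissible matrices do.

A finite tree of disjunctions (1) *closes the gap* if the LP at each leaf is infeasible or has value at least the integer optimum $Z_{IP}$. We call $(r,C)$-branching *complete* for a class of masters if each of them has such a tree that uses only $(r,C)$-sets. The definition assumes nothing about branching priorities or primal heuristics.

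**Weights as polynomials**

As is usual in discrete tomography (Hajdu and Tijdeman, 2001), we encode integer weights on finitely many points by a Laurent polynomial $P=\sum_v\mu_vx^v$. The vectors $v$ with $\mu_v\neq0$ are its *exponents*. Put

$$\Gamma P=\sum_v\mu_v\,t^{\Gamma v}\in\mathbb Z[t_1^{\pm1},\dots,t_r^{\pm1}].$$

The coefficients of $\Gamma P$ are the weights of the fibres of $\Gamma$, and $P\mapsto\Gamma P$ is a ring homomorphism.

We write $P\approx_N P'$ if $\Gamma P\equiv\Gamma P'\pmod N$ for every admissible $\Gamma$. This relation respects sums and products, and remains valid when new variables are adjoined. Squaring turns a congruence to $1$ modulo $2^k$, with $k\ge1$, into one modulo $2^{k+1}$. Therefore

$$
P\approx_2 1\quad\Longrightarrow\quad P^{e}\approx_N1\quad\text{whenever $N$ is a power of two that divides $e\ge1$.} \tag{2}
$$

## 2 Cutting Stock Instances that Require Large Coefficients

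**Proposition 1**
*Let $r,C\ge1$ and $s=(2C+1)^r$. There is a cutting stock instance with at most $60\,r^2s\lceil\log_2 2s\rceil$ widths such that:*

*(i) the master LP has an integer optimal value $K$, whereas $Z_{IP}\ge K+1$;*

*(ii) some optimal LP solution $\lambda^*$ gives integer weight to every $(r,C)$-set.*

*Consequently, every finite tree that branches on $(r,C)$-sets has a leaf whose LP value is still $K$.*

In the instance, a certain integer affine function is divisible by a number $N$ on every pattern without waste. The demands violate the resulting congruence. The difficulty is to conceal this violation from all admissible matrices, even though every slack variable used to enforce the divisibility must itself be represented by items.

### 2.1 Three building blocks

Set

$$J=2s,\qquad m=3r\lceil\log_2J\rceil,\qquad\kappa=2r+1,\qquad h(a)=\sum_{j=1}^mJ^{j-1}a_j\quad(a\in\mathbb R^m).$$

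The first lemma replaces a weight at the origin by signed weights at nearby points with $h>0$, without changing the weight of any fibre. Such configurations are called switching components. Counting arguments for their existence are known (Alpers and Larman, 2015).

**Lemma 2**
*There are an integer $g_0\ge1$ and a Laurent polynomial $G=\sum_ag_ax^a$ in $m$ variables, with integer coefficients, such that $\Gamma G=g_0$ for every admissible $\Gamma$. Every exponent $a$ of $G$ satisfies $h(a)\ge1$ and $\|a\|_\infty\le J-1$.*

**Proof of Lemma 2**
Give an unknown weight to each of the $J^m$ points of $\{0,\dots,J-1\}^m$, and require every fibre of every admissible matrix to have weight zero. There are $s^m$ matrices, each with at most $(mCJ)^r$ nonempty fibres on this box.

Since $s\ge1+2rC$, we have $rC<J/4$, so $mC\le3rCJ<J^2$. The number of equations is therefore less than $s^mJ^{3r}\le s^m2^m=J^m$. Hence there is a nonzero integer solution.

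The function $h$ is injective on the box. Translate the solution so that the point of its support that minimizes $h$ becomes the origin, and choose its sign so that the weight $g_0$ of this point is positive. The resulting polynomial has the form $g_0-G$, with $G$ as required. ∎

The second lemma represents a quantity as a weighted sum of $\kappa$ item counts. The quantity can then be increased without changing any fibre weight modulo 2. The inequality in (3) will keep the item counts nonnegative.

**Lemma 3**
*For every $\varepsilon>0$ there are a positive integer vector $\alpha\in\mathbb Z^\kappa$, an integer $M\ge1$, and a Laurent polynomial $\Phi$ in $\kappa$ variables, with integer coefficients, such that $\Phi\approx_21$ and every exponent $v$ of $\Phi$ satisfies*

$$\alpha v=M,\qquad\alpha_jv_j\ge-\varepsilon M\quad(j=1,\dots,\kappa). \tag{3}$$

**Proof of Lemma 3**
As $\kappa>2r$, each pair $\Gamma,\Gamma'$ of admissible $r\times\kappa$ matrices has a common nonzero integer kernel vector $v$. Choose one whose last nonzero entry is positive.

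Let $\alpha=(1,B,\dots,B^{\kappa-1})$. If $v_l$ is the last nonzero entry of $v$, then as $B\to\infty$ we have $\alpha v/\alpha_l\to v_l\ge1$, and $\alpha_jv_j/\alpha_l\to0$ for $j<l$. For a large integer $B$, the finitely many chosen vectors therefore all satisfy $\alpha v>0$ and $\alpha_jv_j\ge-\varepsilon\,\alpha v$ for every $j$. Multiply them by positive integers so that $\alpha v$ has a common value $M_0$.

Say that a polynomial has *type* $M$ if all its exponents satisfy (3). A sum of polynomials of type $M$ has type $M$, and types add under multiplication. We claim that, for every family $\mathcal F$ of $k\ge2$ admissible matrices, some $\Phi$ of type $2^{k-2}M_0$ satisfies $\Gamma\Phi\equiv1\pmod2$ for all $\Gamma\in\mathcal F$.

For $k=2$, take the monomial $x^v$ chosen for the pair. For $k\ge3$, take distinct $\Gamma_1,\Gamma_2,\Gamma_3\in\mathcal F$, let $\Phi_i$ be the polynomial for $\mathcal F\setminus\{\Gamma_i\}$, and put

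$$\Phi=\Phi_1\Phi_2+\Phi_1\Phi_3+\Phi_2\Phi_3.$$

This doubles the type. Each $\Gamma\in\mathcal F$ maps at least two of the $\Phi_i$ to $1$ modulo 2. If $R$ is the image of the third, then $\Gamma\Phi\equiv1+2R\equiv1\pmod 2$. This proves the claim, and we apply it to the family of all admissible matrices. ∎

The induction is a polynomial version of the majority argument of Baker and Pixley (1975). The last lemma is a standard aggregation of equations. Jansen et al. (2025) also use aggregation to construct bin packing instances.

**Lemma 4**
*Let $\mathcal A\subseteq\mathbb R^n$ be a rational affine subspace such that $\mathcal A\cap\mathbb R^n_+$ is bounded and contains a nonzero integer point $\bar q$. There are positive integers $w_1,\dots,w_n,W$ with $\{q\in\mathbb N^n:wq=W\}=\mathcal A\cap\mathbb N^n$.*

**Proof of Lemma 4**
The linear space $\mathcal V=\mathcal A-\bar q$ contains no nonzero nonnegative vector. By Farkas' lemma, $\mathcal V^\perp$ contains a positive vector $w^0$, which we may take to be integer. Let $W^0=w^0\bar q>0$, and let $Y$ be the finite set $\{q\in\mathbb N^n:w^0q\le2W^0\}$.

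By avoiding finitely many proper subspaces, choose an integer vector $e\in\mathcal V^\perp$ with $e(q-\bar q)\ne0$ for all $q\in Y\setminus\mathcal A$. Put $w=Bw^0+e$ and $W=w\bar q$, where the integer $B$ is so large that

$$B>\max_{q\in Y}|e(q-\bar q)|,\qquad w\ge\tfrac23Bw^0,\qquad W\le\tfrac43BW^0.$$

Then $wq=W$ on $\mathcal A$. The first condition gives $wq\ne W$ on $Y\setminus\mathcal A$. The other two give $wq>W$ on $\mathbb N^n\setminus Y$. ∎

### 2.2 Proof of Proposition 1

Take $g_0$ and $G$ from Lemma 2, and take $\alpha,M,\Phi$ from Lemma 3 with $\varepsilon=1$. Let $H>g_0M$ be a power of two, and put

$$S=HM,\qquad N=H^2,\qquad\text{so that}\qquad0<g_0S<N. \tag{4}$$

**A system that forces divisibility**

Consider variables $\omega=(a,z,\theta)$, where $a=(a^1,\dots,a^J)$ with $a^i\in\mathbb R^m$, $z=(z_0,\dots,z_J)$, and $\theta=(\theta_1,\dots,\theta_J)$. They are subject to

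$$
\begin{aligned}
|z_0-Nz_i|&\le NS\,h(a^i)&&i=1,\dots,J,\\
|a^i_j|&\le\theta_i&&i=1,\dots,J,\quad j=1,\dots,m,\\
\theta_1+\dots+\theta_J&\le J-1,\\
0\le z_0&\le NS.
\end{aligned}\tag{5}
$$

Write these $L=2J+2Jm+3$ linear inequalities as $\ell_l(\omega)\ge0$, where $\ell_l$ is the slack of inequality $l$. Each $\ell_l$ is affine with integer coefficients. We claim that

$$
a,z\text{ integer and }\ \ell_l(\omega)\ge-\tfrac1{2J}\ \text{ for all }l\qquad\Longrightarrow\qquad N\mid z_0. \tag{6}
$$

If every $a^i$ were nonzero, then every $\theta_i$ would be at least $1-\frac1{2J}$. This would give $\sum_i\theta_i\ge J-\frac12>J-1+\frac1{2J}$, a contradiction. So some $a^i$ is zero. For that $i$, the integer $z_0-Nz_i$ has absolute value at most $\frac1{2J}$ and hence vanishes. This proves (6).

The following integer points satisfy (5). We call them *special*. Coordinates that are not mentioned are zero.

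- The origin $0$.
- The point $\omega^*$ with $z_0=NS$ and $z_1=\dots=z_J=S$.
- For $i\in\{1,\dots,J\}$, an exponent $a$ of $G$, and $\delta\in\{0,1\}$, the point $\omega^{i,a,\delta}$ with $a^i=a$, $\theta_i=J-1$ and $z_i=\delta S$.

The last points are feasible because $h(a)\ge1$ and $\|a\|_\infty\le J-1$.

Let $\Lambda\ge1$ be the largest slack at a special point. Apply Lemma 3 a second time, with $\varepsilon=1/(4J\kappa\Lambda)$, and call its output $\beta,M',\Phi'$. Let $E$ be a positive common multiple of $NM',\beta_1,\dots,\beta_\kappa$, and put $T=2J\kappa E$.

**The items**

We split a vector $v\in\mathbb R^n$ into blocks

$$v=(a^1,\dots,a^J,\ y^0,\dots,y^J,\ u^1,\dots,u^L),\qquad a^i\in\mathbb R^m,\quad y^i,u^l\in\mathbb R^\kappa.$$

Each coordinate corresponds to one item. Since $3J+4\le Jm$ and $\kappa\le3r$,

$$n=Jm+\kappa(2Jm+3J+4)\le10\,rJm=60\,r^2s\lceil\log_22s\rceil.$$

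Define $z_i(v)=\alpha y^i$ for $i=0,\dots,J$. Let $\mathcal B$ be the set of vectors $v$ for which there is a $\theta\in\mathbb R^J$ with

$$\beta u^l=T\,\ell_l(a,z(v),\theta),\qquad l=1,\dots,L. \tag{7}$$

This set is a rational affine subspace.

**A signed solution**

Let $\Psi_i$ be a copy of $\Phi^H$ in the variables of block $y^i$. Let $\Xi_l$ be a copy of $(\Phi')^{T/M'}$ in the variables of block $u^l$. Their exponents satisfy $\alpha y^i=S$ and $\beta u^l=T$, respectively. Since $N$ divides $T/M'$, (2) gives

$$\Psi_i\approx_H1,\qquad\Psi_0^N\approx_N1,\qquad\Xi_l\approx_N1.$$

For a special point $\omega$, put $\sigma(\omega)=\prod_l\Xi_l^{\ell_l(\omega)}$. Then $\sigma(\omega)\approx_N1$. Write $x_{(i)}^a$ for the monomial with exponent $a$ in block $a^i$, and define

$$
P=\sum_v\mu_vx^v
=g_0\Big(\sigma(\omega^*)\,\Psi_0^N\prod_{i=1}^J\Psi_i-\sigma(0)\Big)
-\sum_{i=1}^J\sum_ag_a\,x_{(i)}^a\Big(\sigma(\omega^{i,a,1})\Psi_i-\sigma(\omega^{i,a,0})\Big), \tag{8}
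$$

where $a$ runs over the exponents of $G$. We need three properties of $P$.

First,

$$P\approx_N0. \tag{9}$$

To see this, fix an admissible $\Gamma$ and write $\Gamma\Psi_i=1+HR_i$. Since $N=H^2$, we have $\prod_{i=1}^J(1+HR_i)\equiv1+H\sum_{i=1}^JR_i\pmod N$. By Lemma 2, $\Gamma$ maps $\sum_ag_ax_{(i)}^a$ to $g_0$. Hence

$$\Gamma P\equiv g_0H\sum_{i=1}^JR_i-\sum_{i=1}^Jg_0HR_i=0\pmod N.$$

Second,

$$\sum_v\mu_v\,\frac{z_0(v)}N\not\equiv0\pmod N. \tag{10}$$

Indeed, $z_0(v)=NS$ on the exponents of $\sigma(\omega^*)\Psi_0^N\prod_{i=1}^J\Psi_i$, and $z_0(v)=0$ on those of all other terms in (8). The coefficients of that product have an odd sum, as one sees by taking $\Gamma=0$. The left side of (10) is therefore an odd multiple of $g_0S$. As $N$ is a power of two, (4) gives (10).

Third, each exponent $v$ of $P$ comes from a term of (8) that contains one factor $\sigma(\omega)$. The vectors $a$ and $z(v)$ agree with those of $\omega$, and $\beta u^l=T\ell_l(\omega)$. Thus $v\in\mathcal B$. Moreover, (3) gives

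$$\beta_ju^l_j\ \ge\ -\frac{T\ell_l(\omega)}{4J\kappa\Lambda}\ \ge\ -\frac E2. \tag{11}$$

**The widths**

Define $q^0\in\mathbb N^n$ as follows. In every block $u^l$, its $j$th entry is $E/\beta_j$. Its remaining entries are so large that $q^0+v$ is strictly positive for every exponent $v$ of $P$. In the blocks $u^l$, this positivity follows from (11). Put

$$\mathcal A=q^0+\mathcal B,\qquad X=\mathcal A\cap\mathbb N^n.$$

Then $X$ contains $q^0+v$ for every exponent $v$ of $P$. There is at least one such exponent, by (10).

Let $q=q^0+v$ be any point of $\mathcal A\cap\mathbb R^n_+$. Nonnegativity gives $\beta u^l\ge-\kappa E$, so (7) gives $\ell_l\ge-\frac1{2J}$ for all $l$. These relaxed inequalities bound $\theta$, $a$ and $z$. Since $\alpha,\beta>0$ and $q\ge0$, all blocks $y^i$ and $u^l$ are then bounded as well. Hence $\mathcal A\cap\mathbb R^n_+$ is bounded, and (6) shows that

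$$z_0(q-q^0)/N\in\mathbb Z\qquad\text{for all }q\in X. \tag{12}$$

Lemma 4 now provides widths $w$ and a roll width $W$ for which the patterns without waste are exactly the elements of $X$.

**The demands**

Let $\operatorname{frac}$ denote the fractional part. Set

$$\lambda^*_q=1+\operatorname{frac}\big(\mu_{q-q^0}/N\big)\quad\text{for }q\in X,\qquad\lambda^*_q=0\quad\text{for all other patterns}.$$

Thus $\lambda_q^*\equiv\mu_{q-q^0}/N\pmod1$ for every pattern $q$. By (9), every fibre of every admissible matrix has integer weight under $\lambda^*$. Taking the zero matrix and the matrices whose only nonzero entry is a 1, we see that

$$K=\sum_q\lambda^*_q\qquad\text{and}\qquad d=\sum_q\lambda^*_q\,q$$

are integer. We take $d$ as the demand vector. Since $X$ contains a strictly positive vector, all demands are positive and every item fits on a roll. As $wd=KW$, every LP solution uses at least $K$ rolls. So $\lambda^*$ is optimal, which proves (ii).

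Suppose that $K$ patterns $q^1,\dots,q^K$ cover the demand. Because $wd=KW$, they have no waste and their sum is exactly $d$. They therefore belong to $X$, and the linearity of $z_0$ gives

$$\sum_{k=1}^K\frac{z_0(q^k-q^0)}N=\sum_{q\in X}\lambda^*_q\,\frac{z_0(q-q^0)}N\equiv\frac1N\sum_v\mu_v\frac{z_0(v)}N\pmod1,$$

where the congruence uses (12). The left side is an integer by (12), and the right side is not by (10). This contradiction proves (i).

If two items have the same width, merge them. This changes neither optimal value, and it preserves (ii), since an admissible matrix for the merged instance lifts to the original one by repeating a column.

Finally, $\lambda^*$ satisfies one side of every disjunction (1) on an $(r,C)$-set. Following it from the root leads to a leaf of LP value $K$. ∎

## 3 Coefficients that Always Suffice

We return to the general master $M$. Like the arc-flow result of Vanderbeck (2000, Proposition 6), the following statement offers either a branching set or an integer solution.

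**Proposition 5**
*Let $Q\subseteq\mathbb N^n$ be the set of integer points of a polytope, and suppose that $(2C+1)^r>2n$. Let $\lambda\ge0$ be a rational vector on $Q$, given by its nonzero entries and their columns. In polynomial time, one can find either*

*(i) an $(r,C)$-set of fractional weight, or*

*(ii) a vector $\lambda'\in\mathbb N^Q$ with $\sum_q\lambda'_q=\sum_q\lambda_q$ and $\sum_q\lambda'_q\,q=\sum_q\lambda_q\,q$.*

The proof uses two lemmas. For $\rho\in\{0,\dots,n-1\}^n$, put

$$K_\rho=\sum_{q\equiv\rho\ (\mathrm{mod}\ n)}\lambda_q,\qquad d_\rho=\sum_{q\equiv\rho\ (\mathrm{mod}\ n)}\lambda_q\,q.$$

The first lemma is not new. It is the rounding argument behind the bin packing formulation of Koana and Kumabe (2026), and it rests on the integer decomposition property of dilated lattice polytopes (Bruns, Gubeladze and Trung, 1997). We include the short proof.

**Lemma 6**
*If all $K_\rho$ and $d_\rho$ are integer, a vector $\lambda'$ as in (ii) can be found in polynomial time.*

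**Proof of Lemma 6**
We treat each class with $K_\rho>0$ separately. By Carathéodory's theorem, there are columns $\rho+nv^k$, $k=0,\dots,n$, in the support of $\lambda$, not necessarily distinct, and a vector $\xi\ge0$ such that

$$\sum_k\xi_k=nK_\rho,\qquad d_\rho=K_\rho\,\rho+\sum_k\xi_kv^k.$$

The fractional parts of the $n+1$ numbers $\xi_k$ sum to an integer that is at most $n$. Hence $\xi$ is a sum of $K_\rho$ nonnegative vectors, each with coordinate sum $n$, of which all but the first are integer: place the fractional parts in the first vector and distribute the remaining units greedily. This produces $O(n)$ distinct vectors, whose multiplicities are obtained by division.

Each such vector $\xi'$ defines a point

$$\rho+\sum_k\xi'_kv^k=\sum_k\frac{\xi'_k}{n}(\rho+nv^k)\in\operatorname{conv}(Q).$$

These $K_\rho$ points sum to $d_\rho$. All but the first are integer, so the first is integer too. They therefore belong to $Q$. ∎

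Residue classes are not among the permitted branching sets. The second lemma shows that hyperplanes with small coefficients nevertheless force all $K_\rho$ and $d_\rho$ to be integer. It begins with the division argument of Alon's Combinatorial Nullstellensatz (1999).

Let $F$ be the support of $\lambda$, let $D$ be a common denominator of its entries, and let $I=\{1-n,\dots,n\}$. Define

$$P(x)=\sum_{q\in F}D\lambda_q\,x^q,\qquad P_\gamma(t)=P(t^{\gamma_1},\dots,t^{\gamma_n}),$$

$$V(t)=\prod_{j,k\in I,\ j<k}(t^{k-j}-1),\qquad\psi=(t^n-1)V^n,\qquad\mathcal R=\mathbb Z[t^{\pm1}]/(D,\psi).$$

**Lemma 7**
*If $P_\gamma=0$ in $\mathcal R$ for all $\gamma\in I^n$, then all $K_\rho$ and $d_\rho$ are integer.*

**Proof of Lemma 7**
The polynomial $\pi(y)=\prod_{j\in I}(y-t^j)$ is monic over $\mathbb Z[t^{\pm1}]$. Division gives

$$P=\sum_{i=1}^n\pi(x_i)H_i+R, \tag{13}$$

where $R$ has degree less than $2n$ in each $x_i$. For $\gamma\in I^n$ we have $R(t^{\gamma_1},\dots,t^{\gamma_n})=P_\gamma$.

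These values are obtained from the coefficients of $R$ by the $n$th Kronecker power of the Vandermonde matrix $(t^{jk})_{j\in I,\,0\le k<2n}$. The determinant of that Vandermonde matrix is $V$ times a unit of $\mathbb Z[t^{\pm1}]$. Multiplying by the Kronecker power of its adjugate, we find that $V^n$ times each coefficient of $R$ lies in the ideal generated by the $P_\gamma$, and hence in $(D,\psi)$. Since $V$ is monic, it can be cancelled modulo $D$. Every coefficient of $R$ thus lies in $(D,t^n-1)$.

Now substitute a primitive $n$th root of unity $\zeta$ for $t$. The set $I$ meets each residue class modulo $n$ twice, so (13) becomes

$$P=\sum_{i=1}^n(x_i^n-1)^2H_i'+DR',\qquad H_i',R'\in\mathbb Z[\zeta][x].$$

Fix $\rho$, and let $\varphi(q)$ be either the constant 1 or a coordinate of $q$. Consider the $\mathbb Z[\zeta]$-linear map that sends $x^q$ to $\varphi(q)$ if $q\equiv\rho\pmod n$, and to zero otherwise. It annihilates the multiples of $(x_i^n-1)^2$, because second differences of an affine function vanish. Its value on $P$ therefore lies in $D\mathbb Z[\zeta]$. So the rational number $\sum_{q\equiv\rho}\lambda_q\varphi(q)$ is an algebraic integer, and hence an integer. ∎

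**Proof of Proposition 5**
Compute $K_\rho$ and $d_\rho$ for the classes that meet $F$. If they are all integer, apply Lemma 6. Otherwise, Lemma 7 shows that $P_\gamma\ne0$ in $\mathcal R$ for some $\gamma\in I^n$. We find such a $\gamma$ by the method of Raz and Shpilka (2005), with subgroups in place of subspaces.

The polynomial $\psi$ is monic, has degree $O(n^4)$, and has constant term $\pm1$. As an additive group, $\mathcal R^F$ is therefore $(\mathbb Z/D\mathbb Z)^\Delta$ with $\Delta=|F|\deg\psi$. To a prefix $(\gamma_1,\dots,\gamma_j)\in I^j$, associate the vector

$$\big(t^{\gamma_1q_1+\dots+\gamma_jq_j}\big)_{q\in F}\in\mathcal R^F,$$

which can be computed by repeated squaring.

For $j=0,\dots,n$, we maintain a list of prefixes whose vectors generate the same subgroup as those of all prefixes of length $j$. Appending a fixed element of $I$ acts additively on the vectors. So the $2n$ extensions of each listed prefix together generate the subgroup for length $j+1$. Scan these extensions, and keep one only if its vector lies outside the subgroup generated by those already kept. This test is a system of linear congruences, which is solvable in polynomial time (Kannan and Bachem, 1979). Each vector kept at least doubles the subgroup, so the list has at most $\Delta\log_2D$ members.

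For $j=n$, the sum of the coordinates of the vector of $\gamma$ is $P_\gamma$. This additive map is nonzero on the subgroup, so it is nonzero on a listed vector. For the corresponding $\gamma$, some coefficient of $P_\gamma(t)$ is not divisible by $D$. In other words, some level set of $\gamma q$ has fractional weight.

Finally, $|\gamma_i|\le n\le(s-1)/2$. Each $\gamma_i$ therefore has an $r$-digit expansion in base $2C+1$ with digits in $[-C,C]$. These digits form the columns of an admissible matrix $\Gamma$, and the level sets of $\gamma q$ are unions of its fibres. One fibre thus has fractional weight, and Section 1 turns it into the required $(r,C)$-set. ∎

**Finiteness**

Apply Proposition 5 to a rational optimal LP solution at each feasible node. In case (ii), $\lambda'$ is feasible for $M$ and its cost equals the bound of the node. The node can then be pruned, whether or not $\lambda'$ satisfies its branching constraints. In case (i), branch so as to cut off $\lambda$. No pair $(\hat Q,k)$ in (1) is then used twice on a path, and there are finitely many pairs with $0\le k\le K^+$. The tree is therefore finite and closes the gap.

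**The two thresholds**

Let $C^*(n)$ be the least $C\ge1$ for which $(1,C)$-branching is complete for all masters $M$ with columns of dimension at most $n$. Let $r^*(n)$ be the least $r\ge1$ for which $(r,1)$-branching is complete for this class.

**Corollary 8**
*As $n\to\infty$,*

$$\Omega\Big(\frac n{\log n}\Big)\le C^*(n)\le n,$$

$$\log_3n-3\log_3\log n-O(1)\le r^*(n)\le\lceil\log_3(2n+1)\rceil.$$

*The same bounds hold if the class is restricted to cutting stock instances with at most $n$ widths.*

**Proof**
The upper bounds follow from Proposition 5 and the finiteness argument. If $(r,C)$-branching is complete for either class, Proposition 1 implies that $n<60\,r^2s\lceil\log_22s\rceil$. For $r=1$ and $C=C^*(n)\le n$, this gives $2C+1=\Omega(n/\log n)$. For $C=1$ and $r=r^*(n)=O(\log n)$, it gives $3^r=\Omega(n/\log^3n)$. ∎

## 4 Further Remarks

Vanderbeck (2000, Section 4) suggests branching on sums $\sum_q\varphi(q)\lambda_q$ in which $\varphi$ need not be 0-1 valued. Proposition 1 also covers this extension whenever $\varphi$ is an integer-valued function of $\Gamma q$ for an admissible $\Gamma$, or a sum of such functions for different matrices. All these sums are integer at $\lambda^*$. For the same reason, $\lambda^*$ satisfies every Chvátal-Gomory cut

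$$\sum_q\lceil uq\rceil\lambda_q\ge\lceil ud\rceil$$

whose multiplier vector $u\ge0$ lies in the row space of an admissible matrix: at $\lambda^*$, the left side is an integer that is at least $ud$.

The rounding alternative in Proposition 5 cannot be dropped. Take $n=2$, $r=1$ and any $C$. Form the product of binomials $x^v-1$, with one nonzero integer vector $v$ orthogonal to each admissible $\gamma$. All its fibre weights vanish, and the coefficients at the vertices of its Newton polygon are $\pm1$. Translate it into a large square $Q$, halve its coefficients, and take fractional parts. The result is a fractional vector that no $(1,C)$-set cuts off. Thus no bound in terms of $n$ alone suffices to cut off every fractional solution with one hyperplane, although the bound $n$ suffices to solve the master. The columns produced by rounding may be interior points of $\operatorname{conv}(Q)$, which the discretized master makes available.

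The lower bound concerns inequalities in the original components of the columns. It does not apply to branching on binary expansions or on arc flows. General integer columns are essential, since one inequality with coefficients $\pm1$ isolates any 0-1 column. We have not tried to keep the numbers in our instances small, and the upper bound makes no claim about the size of the tree.

Corollary 8 determines $r^*(n)$ to first order, but leaves a factor $\log n$ between the bounds on $C^*(n)$. In the construction, this factor comes from the block length $m$ in Lemma 2. We do not know whether it can be removed.

## References

Alon N. (1999). Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing*, **8**, 7-29.

Alpers A. and D.G. Larman (2015). The smallest sets of points not determined by their X-rays. *Bulletin of the London Mathematical Society*, **47**, 171-176.

Baker K.A. and A.F. Pixley (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, **143**, 165-174.

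Basu A., M. Conforti, M. Di Summa and H. Jiang (2022). Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. *Combinatorica*, **42**. arXiv:2011.05474.

Bruns W., J. Gubeladze and N.V. Trung (1997). Normal polytopes, triangulations, and Koszul algebras. *Journal für die reine und angewandte Mathematik*, **485**, 123-160.

Dadush D. and S. Tiwari (2020). On the complexity of branching proofs. *35th Computational Complexity Conference*. arXiv:2006.04124.

Hajdu L. and R. Tijdeman (2001). Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik*, **534**, 119-128.

Jansen K., F. Ohnesorge, L. Pirotton and M. Tutas (2025). The support of bin packing is exponential. arXiv:2512.02758.

Kannan R. and A. Bachem (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM Journal on Computing*, **8**, 499-507.

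Klivans A.R. and D.A. Spielman (2001). Randomness efficient identity testing of multivariate polynomials. *33rd ACM Symposium on Theory of Computing*, 216-223.

Koana T. and S. Kumabe (2026). High-multiplicity bin packing is FPT. arXiv:2609.16923.

Marcotte O. (1986). An instance of the cutting stock problem for which the rounding property does not hold. *Operations Research Letters*, **4**, 239-243.

OpenAI (2026). Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

Raz R. and A. Shpilka (2005). Deterministic polynomial identity testing in non-commutative models. *Computational Complexity*, **14**, 1-19.

Vanderbeck F. (2000). On Dantzig-Wolfe decomposition in integer programming and ways to perform branching in a branch-and-price algorithm. *Operations Research*, **48**, 111-128.

Vanderbeck F. (2011). Branching in branch-and-price: a generic scheme. *Mathematical Programming*, **130**, 249-294.

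Vanderbeck F. and L.A. Wolsey (1996). An exact algorithm for IP column generation. *Operations Research Letters*, **19**, 151-159.
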